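# OVER-RELAXATION ADMITS LARGE INERTIA IN THE CENSOR–SEGAL ALGORITHM FOR LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Censor–Segal algorithm with its norm-free step-size on a consistent linear equation $Ax=y$ in Hilbert spaces. The algorithm starts from rest, with constant relaxation $\rho$ and nondecreasing inertia. For $\rho>(1+\sqrt{17})/4\approx1.281$ and constant inertia $\theta<1$, it converges strongly on all such equations if and only if $\rho<2(1+\theta)/(1+2\theta)$. If $(1+\sqrt{17})/4<\rho<4/3$, Nesterov's inertia is also admissible and gives $\|Ax^k-y\|^2=o(k^{-2})$ on each equation, without knowledge of $\|A\|$. In contrast, for $\rho\in(0,2/3]\cup[4/5,1)$ and all but finitely many $\theta\in(1-\rho/2,1)$, the iterates can be unbounded on a $2\times2$ system.

**Key Words and Phrases:** Split common fixed-point problem, inertial algorithm, minimal error method, Polyak step-size, Nesterov acceleration.

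**2020 Mathematics Subject Classification:** 47J25, 65J10, 65F10, 90C25.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. Given $U:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed-point problem asks for a fixed point $\bar x$ of $U$ such that $A\bar x$ is a fixed point of $T$. For firmly quasi-nonexpansive mappings, Censor and Segal [7] proposed the iteration

$$x^{k+1}=U(x^k-\tau A^*(I-T)Ax^k),\qquad 0<\tau<2/\|A\|^2.\tag{1.1}$$

Cui, Zhang and Ceng [8] combined it with the inertia of Alvarez and Attouch [2] and a step-size of the type used by López *et al.* [14]:

$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1})\\ x^{k+1}=U(w^k-\tau_kA^*(I-T)Aw^k),\end{array}\right.\qquad \tau_k=\rho_k\frac{\|(I-T)Aw^k\|^2}{\|A^*(I-T)Aw^k\|^2}.\tag{1.2}$$

Their weak convergence theorems require either $\sum\theta_k\|x^k-x^{k-1}\|^2<\infty$, or $\theta_k\uparrow\theta<\sqrt5-2$ together with $\rho_k<1$.

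In the application treated in [8], $T$ is a constant mapping, $T\equiv y$. If also $U=I$, the problem is the equation $Ax=y$, and (1.2) is the relaxed minimal error method with inertia. The choice $\rho_k\equiv1/2$ is Polyak's step-size for $\frac12\|Ax-y\|^2$. For constant parameters, the best sufficient condition we know comes from inertial Krasnosel'skii–Mann theory [15]:

$$\rho<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.3}$$

It forces $\rho\to0$ as $\theta\to1$. We ask whether this trade-off is real for linear equations. *Is there one relaxation parameter that works for every inertia, and does inertia then accelerate the algorithm?*

Both answers are affirmative, provided that the steps are made longer. Put

$$\rho_0=\frac{1+\sqrt{17}}4,\qquad \rho^*(\theta)=\frac{2(1+\theta)}{1+2\theta}\in\Big[\frac43,2\Big].$$

For consistent equations and $x^0=x^1$ we prove the following.

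* If $\rho>\rho_0$ and $\theta_k\equiv\theta<1$, the algorithm converges strongly on all equations exactly when $\rho<\rho^*(\theta)$ (Corollary 4.3). Thus $\rho=1.3$ admits every $\theta<1$, whereas (1.3) requires $\theta<0.246$.
* If $\rho_0<\rho<4/3$, Nesterov's inertia gives $\|Ax^k-y\|^2=o(k^{-2})$ (Theorem 4.4). Without inertia the same step-size can be as slow as $1/(k\log^2k)$. These rates concern each fixed equation, and we claim no uniform constants.
* If $\rho\le2/3$ or $4/5\le\rho<1$, the algorithm can diverge for all but finitely many $\theta\in(1-\rho/2,1)$ (Theorem 4.6). Hence $\rho_0$ cannot be replaced by a number below $1$.

The number $\rho^*(\theta)/\|A\|^2$ is the stability limit for a *constant* step-size. The step-size in (1.2) may exceed it. However, over-relaxation makes the top of the spectrum alternate in sign forever. We show that this oscillation first bounds the step-sizes and then absorbs the energy produced by their variation. The mechanism is reminiscent of the zigzag of steepest descent [1] and of self-stabilization at the edge of stability [9].

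For linear equations, Nesterov's method [16] was analyzed with a constant step-size depending on $\|A\|$ in [17, 12]. The closest work with norm-free step-sizes concerns two-point gradient methods [11, 20], whose convergence theory couples $\theta_k$ to the iterates. In [4] the Polyak quotient tunes the inertia, while the step-size uses the Lipschitz constant. In [19, 18] the step-size formula is changed to accommodate momentum, and [18] observes numerically that the unchanged stochastic formula fails for large heavy-ball momentum. Methods of conjugate gradient type, such as [10], are norm-free and optimal, but they compute the inertia from the iterates. Here the inertia is prescribed and (1.2) is left unchanged.

## 2. Preliminaries

We use two standard results.

**Lemma 2.1** [5] *Let nonnegative sequences satisfy $a_{k+1}+b_k\le(1+\varepsilon_k)a_k+c_k$, where $\sum\varepsilon_k<\infty$ and $\sum c_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

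**Lemma 2.2** (Poincaré–Miranda [13]) *Let $f_1,\dots,f_n$ be continuous real functions on a compact box in $\mathbb R^n$. If each $f_i$ has opposite signs on the two faces orthogonal to the $i$th axis, then the $f_i$ have a common zero.*

The *spectral measure* of $x\in H_1$ is the finite measure $\mu$ on $[0,\|A\|^2]$ such that $\langle\varphi(A^*A)x,x\rangle=\int\varphi(h)\,d\mu(h)$ for all polynomials $\varphi$. If $x\perp\ker A$, then $\mu(\{0\})=0$.

The letters $c,C$ denote positive constants that are independent of $k$ and $h$ and may change from line to line.

## 3. The algorithm and its step-sizes

Throughout, $S=\{x:Ax=y\}$ is nonempty.

**Algorithm 1** Choose $x^0=x^1\in H_1$. For $k\ge1$ compute

$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1})\\ x^{k+1}=w^k-\tau_kA^*(Aw^k-y),\end{array}\right.\qquad\tau_k=\rho\frac{\|Aw^k-y\|^2}{\|A^*(Aw^k-y)\|^2},$$

with $\tau_k=0$ if the denominator vanishes.

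In this section we assume

$$0\le\theta_k\uparrow\theta\le1,\qquad\rho_0<\rho<\rho^*(\theta).\tag{b}$$

Let $z=P_Sx^0$. We discard the trivial case $x^0=z$, and let $\mu$ be the spectral measure of $x^0-z$. Multiplying $A$ and $y$ by a positive number does not change the iterates, so we may assume $\max\operatorname{supp}\mu=1$. Then $x^k-z=x_k(A^*A)(x^0-z)$, where the polynomials $x_k=x_k(h)$ are given by

$$x_0=x_1=1,\quad v_k=x_k-x_{k-1},\quad w_k=x_k+\theta_kv_k,\quad x_{k+1}=(1-\tau_kh)w_k.\tag{3.1}$$

All integrals are taken with respect to $\mu$. The definition of $\tau_k$ gives

$$\int h(\rho-\tau_kh)w_k^2=0.\tag{3.2}$$

We now fix some constants. Put

$$\sigma=\rho-1\in(\tfrac14,1),\qquad d=\rho^*(\theta)-\rho,\qquad\bar\tau=\rho+\frac1{4\sigma}\in[2,\tfrac94],\qquad h_0=\frac2\rho-1<\frac35,$$

$$\psi(\tau,h)=2\rho-1-\sigma\tau/\rho-h-\sigma\tau h.$$

Since $\bar\tau=(2\rho-1)^2/(4\sigma)$, the inequality $\rho>\rho_0$ is equivalent to $\bar\tau h_0<2-1/\rho$. It implies $\psi(\bar\tau,h_0)>\sigma(3-\bar\tau)/\rho>0$. Hence there are $\hat\tau\in(\bar\tau,3)$ and $\ell\in(h_0,3/5)$ with

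$$\hat\tau\ell\le2-1/\rho,\qquad\psi(\hat\tau,\ell)>0.\tag{3.3}$$

Let $q_1=\max\{\ell,1/(\hat\tau-1)\}<1$, and choose $\delta>0$ so small that

$$\rho(1-\delta)-1>\max\{\tfrac14,1-\rho\ell\},\quad e^{32\delta}q_1<1,\quad e^{64\delta}\bar\tau<(1-\delta)^2\hat\tau,\quad\delta\le\frac{d^2}{2000}.\tag{3.4}$$

In particular $1-\delta>5/8>\ell$. We split the spectrum into

$$L=[0,\ell],\qquad M=(\ell,1-\delta),\qquad N=[1-\delta,1],$$

and define

$$X_k=\int_Lhx_k^2,\quad F_k=\int_Lhw_k^2,\quad G_k=\int_Lh^2w_k^2,\quad K_k=\int_L(1-h)v_k^2,$$

$$R_k=\int_Lh\Big(1-\frac{\tau_kh}\rho\Big)w_k^2,\qquad Y_k=\int_Nx_k^2,\qquad W_k=\int_Nw_k^2.$$

**Lemma 3.1** *For all $k\ge1$ we have $\tau_k\ge\rho$, and the functions $\xi_k=(-1)^{k-1}x_k$ and $u_k=(-1)^{k-1}w_k$ are positive on $N$. They satisfy*

$$\xi_{k+1}=(\tau_kh-1)u_k,\qquad u_{k+1}=(1+\theta_{k+1})\xi_{k+1}+\theta_{k+1}\xi_k.\tag{3.5}$$

*Moreover, there is $q\in(0,1)$ such that*

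$$\int_M(x_k^2+w_k^2)\le Cq^kW_k.\tag{3.6}$$

*Proof.* The relations (3.5) restate (3.1), and $\xi_1=u_1=1$. Suppose that $\xi_k,u_k>0$ on $N$. As $\mu(N)>0$, the denominator of $\tau_k$ is positive, and $h^2\le h$ gives $\tau_k\ge\rho$. Thus $\tau_kh-1>1/4$ on $N$, and positivity passes to $k+1$.

Let $h\in M$, $h'\in[1-\delta/2,1]$ and $\tau\ge\rho$. Then

$$\frac{\tau h-1}{\tau h'-1}\le\frac{1-\delta}{1-\delta/2}<1,\qquad\frac{1-\tau h}{\tau h'-1}\le\frac{\max\{1-\rho\ell,0\}}{\rho(1-\delta)-1}<1.$$

So $|1-\tau h|\le q(\tau h'-1)$ for a fixed $q<1$. The ratios $a_k=|x_k(h)|/\xi_k(h')$ satisfy $a_1=1$, $a_2\le q$ and, for $k\ge2$,

$$|w_k(h)|\le\max\{a_k,a_{k-1}\}u_k(h'),\qquad a_{k+1}\le q\max\{a_k,a_{k-1}\}.$$

Hence $a_k^2\le q^{k-1}$. Since $\xi_k\le u_k$, we get $x_k(h)^2+w_k(h)^2\le Cq^ku_k(h')^2$. Integrating in both variables proves (3.6), because $\mu([1-\delta/2,1])>0$. ∎

By (3.2) and (3.6),

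$$R_k=\int_{M\cup N}h\Big(\frac{\tau_kh}\rho-1\Big)w_k^2\le\frac{\tau_k-\rho}\rho(1+Cq^k)W_k.\tag{3.7}$$

Also, $(1-s)^2\le1-s/\rho$ for $0\le s\le2-1/\rho$. Thus (3.3) gives

$$X_{k+1}\le R_k\le F_k\qquad\text{whenever }\tau_k\le\hat\tau.\tag{3.8}$$

**Lemma 3.2** *We have $X_k\le CY_k$, and $\tau_k\le\hat\tau$ for all large $k$.*

*Proof.* On $N$ let $r_k=\xi_{k+1}/\xi_k\ge1/4$. Then $r_1=\tau_1h-1$ and

$$r_k=(\tau_kh-1)(1+\theta_k+\theta_k/r_{k-1}),\qquad k\ge2.$$

The derivative of $\log(\tau_kh-1)$ with respect to $h$ lies in $(0,8]$. Therefore

$$|(\log r_k)'|\le8+\frac{\theta_k}{(1+\theta_k)r_{k-1}+\theta_k}|(\log r_{k-1})'|\le8+\frac23|(\log r_{k-1})'|,$$

and $|(\log r_k)'|\le24$ for all $k$. So $r_{k-1}$ varies on $N$ by a factor of at most $e^{24\delta}$, and (3.5) yields

$$\sqrt{W_k}\ge e^{-24\delta}\big((1+\theta_k)\sqrt{Y_k}+\theta_k\sqrt{Y_{k-1}}\big),\qquad Y_{k+1}\ge e^{-16\delta}(\tau_k-1)^2W_k.$$

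Put $\beta_k=X_k/Y_k$. The first of these estimates and the triangle inequality give

$$F_k\le e^{48\delta}\max\{\beta_k,\beta_{k-1}\}W_k.\tag{3.9}$$

If $\tau_k\le\hat\tau$, then (3.7), (3.8) and $(\tau_k-1)^2\ge4\sigma(\tau_k-\rho)$ imply

$$\beta_{k+1}\le\frac{e^{16\delta}(1+Cq^k)}{4\rho\sigma}.$$

If $\tau_k>\hat\tau$, then $|1-\tau_kh|\le q_1(\tau_k-1)$ on $L$, and (3.9) implies

$$\beta_{k+1}\le e^{64\delta}q_1^2\max\{\beta_k,\beta_{k-1}\}.$$

Since $e^{64\delta}q_1^2<1$, the sequence $\{\beta_k\}$ is bounded and $\limsup\beta_k\le e^{16\delta}/(4\rho\sigma)$. Finally,

$$\tau_k\le\rho\,\frac{F_k+(1+Cq^k)W_k}{(1-\delta)^2W_k},$$

so (3.9) and (3.4) give $\limsup\tau_k\le e^{64\delta}(1-\delta)^{-2}\bar\tau<\hat\tau$. ∎

For large $k$ we now have $1/4<\tau_kh-1<2$ on $N$. By (3.5), the functions $\xi_{k-1},u_{k-1},\xi_k,u_k,\xi_{k+1}$ are then comparable on $N$, with absolute constants. In particular,

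$$\|Ax^k-y\|^2+\int_{M\cup N}x_k^2\le CY_k.\tag{3.10}$$

The next lemma shows how the top of the spectrum absorbs energy. Put $p_k=1+2\theta_k$, $b_k=\theta_k/p_k\le1/3$ and $\rho_k^*=\rho^*(\theta_k)=1+1/p_k\ge\rho+d$. On $N$ define

$$g_k=\xi_{k+1}-\frac{u_k}{p_k}=(\tau_kh-\rho_k^*)u_k,\qquad f_k=g_k-(1+b_k)(\xi_{k+1}-\xi_k),$$

$$Q_{k+1}=\tfrac12(g_k^2+f_k^2),\qquad J_k=(\tau_kh-\rho)u_k^2.$$

The numbers $\varepsilon_k=q^k+\theta_k-\theta_{k-1}$ are nonnegative and summable.

**Lemma 3.3** *For all large $k$, on $N$,*

$$(\tau_kh-\rho_k^*)(J_k-J_{k-1})\ge(1+c)Q_{k+1}-Q_k-C\varepsilon_k\xi_k^2.\tag{3.11}$$

*Proof.* Fix $k$ and $h$, and drop the index from $p_k,b_k,g_k,f_k$. Let $V=u_k/p$, $V_-=u_{k-1}/p$ and

$$g_-=\xi_k-V_-,\qquad f_-=g_--(1+b)(\xi_k-\xi_{k-1}).$$

These differ from $g_{k-1},f_{k-1}$ by $O(\varepsilon_k\xi_k)$, so

$$\tfrac12(g_-^2+f_-^2)\le Q_k+C\varepsilon_k\xi_k^2.\tag{3.12}$$

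With $\kappa=1-p\sigma=p(\rho_k^*-\rho)\ge d$ we have

$$\tau_kh-\rho_k^*=\frac g{pV},\qquad J_k=pV(g+\kappa V),\qquad J_{k-1}=pV_-(g_-+\kappa V_-).$$

Hence the left side of (3.11) equals

$$g(g-g_-)+\gamma g(V-V_-),\qquad\text{where }\gamma=\kappa+\frac{\xi_k-\sigma u_{k-1}}V.\tag{3.13}$$

We first bound $\gamma$. From $\xi_k/V\le p/(1+\theta_k)$ and $\sigma>1/4$ we get

$$\gamma\le1-\frac p4+\frac p{1+\theta_k}=2-\frac{1-\theta_k+2\theta_k^2}{4(1+\theta_k)}\le\frac{19}{10}.$$

Moreover, $\xi_k-\sigma u_{k-1}=(\tau_{k-1}h-\rho)u_{k-1}\ge-2\delta u_{k-1}$ and $u_{k-1}\le4\xi_k\le6V$. Thus $\gamma\ge d-12\delta\ge d/2$.

Next put $\Delta=g-g_-$ and $m=\Delta-bf_-$. Since $V=\xi_k-b(\xi_k-\xi_{k-1})$,

$$(1+b)(V-V_-)=g-m,\qquad f=-b(\Delta+f_-).$$

The identity $(1+b)(\Delta^2+bf_-^2)=m^2+b(\Delta+f_-)^2$ and the bound $b\le1/3$ give

$$\Delta^2\ge\frac{m^2}{1+b}+2f^2-f_-^2.$$

As $2g(g-g_-)=g^2-g_-^2+\Delta^2$, the expression (3.13) is at least

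$$\frac12g^2+f^2-\frac12(g_-^2+f_-^2)+\frac{(m-\gamma g)^2+\gamma(2-\gamma)g^2}{2(1+b)}.$$

Now (3.11) follows from $\gamma(2-\gamma)\ge d/20$ and (3.12). ∎

We combine the two ends of the spectrum by setting

$$\Pi_{k+1}=\rho X_{k+1}+\frac1\rho\int_N\big[Q_{k+1}+(\rho_k^*-\rho h)J_k\big],\qquad D_k=G_k+\int_NQ_{k+1}.$$

**Lemma 3.4** *For all large $k$,*

$$cY_k\le\Pi_k\le CY_k,\tag{3.14}$$

$$\Pi_{k+1}\le\tfrac94F_k+2D_k,\tag{3.15}$$

$$K_{k+1}+\Pi_{k+1}+cD_k\le\theta_k^2K_k+(1+C\varepsilon_k)\Pi_k.\tag{3.16}$$

*Proof.* On $N$ we have $d\le\rho_k^*-\rho h\le1$ and $-2\delta u_k^2\le J_k\le2u_k^2$. Where $\tau_kh\ge\rho+d/2$, the integrand in $\Pi_{k+1}$ is at least $d^2u_k^2/2$. Elsewhere $g_k^2\ge d^2u_k^2/4$, and the integrand is at least $(d^2/8-2\delta)u_k^2$. Therefore

$$\Pi_{k+1}\ge d^2W_k/32.\tag{3.17}$$

Together with Lemma 3.2 and the comparability noted after it, this proves (3.14).

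By the equality in (3.7) and by (3.6),

$$\rho R_k=\int_NhJ_k+O(q^kW_k).\tag{3.18}$$

Write $\rho_k^*-\rho h=(\rho_k^*-\rho)h+\rho_k^*(1-h)$. Using (3.18), (3.8) and (3.17), we obtain for large $k$

$$\Pi_{k+1}\le\rho X_{k+1}+D_k+(\rho_k^*-\rho)R_k+(4\delta+Cq^k)W_k\le2F_k+D_k+\tfrac19\Pi_{k+1}.$$

This gives (3.15).

To prove (3.16), substitute $x_k=w_k-\theta_kv_k$, $v_{k+1}=\theta_kv_k-\tau_khw_k$ and $x_{k+1}=(1-\tau_kh)w_k$ to verify the identity

$$\begin{aligned}&(1-h)(v_{k+1}^2-\theta_k^2v_k^2)+\rho h(x_{k+1}^2-x_k^2)+(\tau_k-\rho)h\Big[\Big(1-\frac{\tau_kh}\rho\Big)w_k^2-x_k^2\Big]\\&\qquad=-\tau_kh(\theta_kv_k-hw_k)^2-\tau_k\psi(\tau_k,h)h^2w_k^2.\end{aligned}$$

Integrate over $L$, where $\psi(\tau_k,h)\ge\psi(\hat\tau,\ell)>0$. Since $\tau_k\ge\rho$ and $X_k\le R_{k-1}$,

$$K_{k+1}-\theta_k^2K_k+\rho(X_{k+1}-X_k)+(\tau_k-\rho)(R_k-R_{k-1})\le-cG_k.\tag{3.19}$$

Now $(\tau_k-\rho)h=(\tau_kh-\rho_k^*)+(\rho_k^*-\rho h)$ and $|\rho_k^*-\rho_{k-1}^*|\le2\varepsilon_k$. So (3.18) and Lemma 3.3 give

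$$\begin{aligned}\rho(\tau_k-\rho)(R_k-R_{k-1})\ge{}&\int_N\big[(1+c)Q_{k+1}+(\rho_k^*-\rho h)J_k\big]\\&-\int_N\big[Q_k+(\rho_{k-1}^*-\rho h)J_{k-1}\big]-C\varepsilon_kY_k.\end{aligned}$$

Inserting this into (3.19) and using (3.14) proves (3.16). ∎

## 4. Convergence analysis

Under (b), inequality (3.16) and Lemma 2.1 give $\sum D_k<\infty$. To obtain strong convergence, we apply the argument of [2] at each point of the spectrum.

**Lemma 4.1** *Assume (b). Let $t_k\ge1$ satisfy $t_k=1+\theta_kt_{k+1}$. If $\sum t_{k+1}K_k<\infty$, then $x^k\to z$ strongly.*

*Proof.* For large $k$ we have on $L$

$$x_{k+1}^2\le w_k^2\le x_k^2+\theta_k(x_k^2-x_{k-1}^2)+2v_k^2.$$

Hence $a_k=\max\{x_k^2-x_{k-1}^2,0\}$ satisfies $t_{k+1}a_{k+1}+a_k\le t_ka_k+2t_{k+1}v_k^2$. Summation shows that $\sum a_k$ is integrable on $L$, and therefore so is $\sup_kx_k^2$.

Since $\sum G_k<\infty$ and $\mu(\{0\})=0$, both $w_k$ and $x_k$ tend to $0$ almost everywhere on $L$. By dominated convergence, $\int_Lx_k^2\to0$, and so $F_k\to0$. Now (3.15), (3.14) and (3.10) give $\int_{M\cup N}x_k^2\to0$. ∎

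**Theorem 4.2** *Assume (b), and let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If $\theta<1$, then $x^k$ converges strongly to $P_Sx^0$.*

(ii) *If $A$ has closed range, then $x^k$ converges R-linearly to $P_Sx^0$, even when $\theta=1$.*

*Proof.* (i) By (3.16) and Lemma 2.1, $\sum(1-\theta^2)K_k<\infty$. Apply Lemma 4.1 with $t_k=1+\sum_{j\ge k}\theta_k\cdots\theta_j\le1/(1-\theta)$.

(ii) Here $\operatorname{supp}\mu$ is bounded away from $0$. Thus $F_k\le CG_k$ and

$$K_{k+1}\le2\int_L(w_k^2+w_{k-1}^2)\le C(G_k+G_{k-1}).$$

By (3.15), the energy $E_k=K_k+\Pi_k$ satisfies $E_{k+1}\le C(D_k+D_{k-1})$. Two applications of (3.16) then give $(1+c)E_{k+1}\le(1+o(1))E_{k-1}$. Finally, $\|x^k-z\|^2\le C\|Ax^k-y\|^2\le CE_k$. ∎

**Corollary 4.3** *Let $\theta_k\equiv\theta\in[0,1)$ and $\rho>\rho_0$. Algorithm 1 converges to a solution for every consistent equation and every starting point if and only if $\rho<\rho^*(\theta)$.*

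*Proof.* Sufficiency is Theorem 4.2. Let $\rho\ge\rho^*(\theta)$, and take $A=I$ on $\mathbb R$, $y=0$ and $x^0=1$. Then $\tau_k=\rho$ and the iterates alternate in sign. For $k\ge2$,

$$|x^{k+1}|=(\rho-1)\big((1+\theta)|x^k|+\theta|x^{k-1}|\big)\ge\min\{|x^k|,|x^{k-1}|\},$$

so $x^k\not\to0$. ∎

We turn to Nesterov's inertia. The weights in the next proof are the usual ones [6, 3], and Lemma 3.4 takes the place of the descent lemma.

**Theorem 4.4** *Let $\rho_0<\rho<4/3$ and $\theta_k=(k-1)/(k+\alpha-1)$ with $\alpha\ge3$. Then the sequence generated by Algorithm 1 converges strongly to $P_Sx^0$, and*

$$\sum_kk\|Ax^k-y\|^2<\infty,\qquad\|Ax^k-y\|^2=o(k^{-2}).$$

*Proof.* Condition (b) holds with $\theta=1$. The numbers $t_k=(k+\alpha-2)/(\alpha-1)$ satisfy $t_1=1$, $t_k=1+\theta_kt_{k+1}$ and $t_{k+1}-t_k\le1/2$. Put

$$\zeta_k=x_{k-1}+t_kv_k,\qquad Z_k=\int_L(1-h)\zeta_k^2,\qquad\mathcal E_k=Z_k+t_{k+1}^2\Pi_k.$$

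We first show that $\{\mathcal E_k\}$ is bounded. Write $t=t_{k+1}$. Since $\zeta_k=x_k+t\theta_kv_k$,

$$\zeta_{k+1}^2-\zeta_k^2=t^2(v_{k+1}^2-\theta_k^2v_k^2)-2t\tau_khx_kw_k.$$

From $x_k=w_k-\theta_kv_k$ we get $\int_L(1-h)hx_kw_k\ge F_k-G_k-\sqrt{K_kG_k}$. For large $k$ we have $5/4\le\tau_k\le3$, and so

$$Z_{k+1}-Z_k\le t^2(K_{k+1}-\theta_k^2K_k)-\tfrac52tF_k+6tG_k+6t\sqrt{K_kG_k}.$$

Apply (3.16), and absorb the last two terms by Young's inequality. For large $k$ this gives

$$Z_{k+1}+t^2\Pi_{k+1}+\tfrac52tF_k+ct^2D_k\le(1+C\varepsilon_k)\mathcal E_k+CK_k.$$

By (3.15), $\frac52tF_k+ct^2D_k\ge\frac{10}9t\Pi_{k+1}$ for large $k$. Since $t_{k+2}^2\le t^2+t+\frac14$, there is $k_0$ such that

$$\mathcal E_{k+1}+\tfrac1{10}t_{k+1}\Pi_{k+1}\le(1+C\varepsilon_k)\mathcal E_k+CK_k,\qquad k\ge k_0.\tag{4.1}$$

The relation $x_k=(1-1/t_k)x_{k-1}+\zeta_k/t_k$ shows that $x_k$ is a convex combination of $\zeta_1,\dots,\zeta_k$. As $v_k=(\zeta_k-x_{k-1})/t_k$, it follows that $K_k\le4t_k^{-2}\max_{j\le k}Z_j$. Let $\mathcal M_k$ be the largest of $Z_1,\dots,Z_{k_0},\mathcal E_{k_0},\dots,\mathcal E_k$. By (4.1),

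$$\mathcal M_{k+1}\le(1+C\varepsilon_k+Ck^{-2})\mathcal M_k.$$

So $\{\mathcal E_k\}$ is bounded and $K_k=O(k^{-2})$. Summing (4.1) gives $\sum k\Pi_k<\infty$.

Next let $\phi_k=t_k^2(K_k+\Pi_k)$. Multiplying (3.16) by $t_{k+1}^2$, we find

$$\phi_{k+1}+(2t_k-1)K_k\le\phi_k+Ck\Pi_k+C\varepsilon_k.$$

By Lemma 2.1, $\{\phi_k\}$ converges and $\sum kK_k<\infty$. Then $\sum\phi_k/k<\infty$, so the limit is $0$. The estimates for the residual follow from (3.10) and (3.14), and strong convergence follows from Lemma 4.1. ∎

**Remark 4.5** The gain is due to the inertia. Keep $\rho$, but let $\theta_k\equiv0$. On $\ell^2$ take $A=\operatorname{diag}(i^{-1/2})$, $y=0$ and $x_i^0=i^{-1/2}/\log(i+1)$. By Lemma 3.2, $\tau=\sup\tau_k$ is finite. Hence $x_i^k\ge x_i^0/2$ for $i\ge2\tau k$, and $\|Ax^k\|^2\ge c/(k\log^2k)$ for $k\ge2$.

Finally, we show that a lower bound on $\rho$ is necessary.

**Theorem 4.6** *Let $\rho\in(0,2/3]\cup[4/5,1)$ and $\theta_k\equiv\theta\in(1-\rho/2,1)$. Assume that*

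$$\rho(1+\theta+\dots+\theta^j)\ne1\qquad\text{for all }j\ge1.\tag{4.2}$$

*Let $A=\operatorname{diag}(1,\varepsilon)$ and $y=0$, where $\varepsilon>0$ is sufficiently small. Then Algorithm 1 generates an unbounded sequence from some $x^0=x^1\in\mathbb R^2$.*

For large $j$ the left side of (4.2) exceeds $1$ on the whole interval of $\theta$. So (4.2) excludes only finitely many $\theta$ for each $\rho$. For Polyak's choice $\rho=1/2$ it excludes none.

*Proof.* Write $x^k=(\varepsilon a_k,b_k)$, $w^k=(\varepsilon\hat a_k,\hat b_k)$ and $\eta_k=\varepsilon^2\tau_k$. If $\hat b_k\ne0$, the $k$th step, including the formula for $\tau_k$, is equivalent to

$$b_{k+1}=(1-\eta_k)\hat b_k,\qquad(\varepsilon^2-\eta_k)\hat a_k=\varepsilon^2a_{k+1},\tag{4.3}$$

$$(1-\rho)\hat a_k^2-a_{k+1}\hat a_k=(\rho-\eta_k)\hat b_k^2.\tag{4.4}$$

We construct a solution with $\eta_k\approx\rho$ at the times $k_m=1+mn$, $m\ge0$, and with $\eta_k\approx0$ at all other times.

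*Step 1: the second coordinate.* Suppose that $\hat b_k\neq0$, $\eta_k=\rho$ and $\eta_{k+1}=\dots=\eta_{k+n-1}=0$. Put $\nu=(b_k-b_{k-1})/\hat b_k$. For $1\le j\le n$,

$$\frac{\hat b_{k+j}}{\hat b_k}=1-\rho\sum_{i=0}^j\theta^i+\nu\sum_{i=2}^{j+1}\theta^i,\qquad\frac{b_{k+j}-b_{k+j-1}}{\hat b_k}=\theta^{j-1}(\theta\nu-\rho).$$

The numbers $1-\rho\sum_{i\le j}\theta^i$ are nonzero and tend to $1-\rho/(1-\theta)<-1$. By continuity we can choose $\nu_0>0$, $\Gamma>1$, a multiple $n$ of $6$, and then $\delta_0\in(0,\rho/2)$, with the following property. If $|\nu|\le\nu_0$ and

$$|\eta_k-\rho|\le\delta_0,\qquad|\eta_{k+j}|\le\delta_0\quad(0<j<n),\tag{4.5}$$

then $|b_{k+n}-b_{k+n-1}|\le\nu_0|\hat b_{k+n}|$ and

$$c\le|\hat b_{k+j}/\hat b_k|\le C\quad(0\le j\le n),\qquad\hat b_{k+n}/\hat b_k\le-\Gamma.\tag{4.6}$$

We take $b_0=b_1=1$. As long as (4.5) holds at the times $k=k_m$, so does (4.6), by induction.

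*Step 2: the first coordinate.* Let $k=k_m$ and $\lambda=(1+\theta)/\theta$. Given $a_{k+n}$ and $\hat a_{k+n}$, we compute backwards by

$$a_{j-1}=\lambda a_j-\hat a_j/\theta,\qquad j=k+n,\dots,k+1.$$

For $k<j<k+n$, we take $\hat a_j$ to be a root of (4.4) at time $j$. Because $\rho<1$ and $\eta_j<\rho$, there is one root of each sign, and each depends continuously on the data. Up to $O(|\hat b_k|)$, the two roots equal

$$\frac{\max\{a_{j+1},0\}}{1-\rho}\qquad\text{and}\qquad\frac{\min\{a_{j+1},0\}}{1-\rho}.$$

We prescribe the signs of $\hat a_{k+n-1},\hat a_{k+n-2},\dots$ in advance, numbering them $0,1,\dots$.

First omit the error terms and let $\hat a_{k+n}=0$. Put $\Omega=1/(\theta(1-\rho))$, $\chi=\lambda^2-\Omega$ and $y_i=a_{k+n-i}$. Then $y_1=\lambda y_0$ and

$$y_{i+2}=\begin{cases}\lambda y_{i+1}-\Omega y_i,&\text{if }y_i\text{ has the }i\text{th prescribed sign},\\ \lambda y_{i+1},&\text{otherwise}.\end{cases}$$

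If $\rho\le2/3$, then $\chi\ge(1-\theta+\theta^2)/\theta^2\ge1$, and we repeat the signs $(+,-)$. This gives $y_n=\chi^{n/2}y_0$ for $y_0\ge0$, and $y_n=\lambda^2\chi^{n/2-1}y_0$ for $y_0\le0$.

If $\rho\ge4/5$, then $\theta^3(\lambda\chi+1)\le1-2\theta-2\theta^2(1-\theta)<0$, and we repeat the signs $(+,-,+)$. For either sign of $y_0$ we get $(y_3,y_4)=\lambda\chi(y_0,y_1)$. Hence $y_n=(\lambda\chi)^{n/3}y_0$, with $n/3$ even.

In both cases $y_n=\kappa y_0$, where $\kappa\ge1$ depends on $y_0$ only through its sign. The recursion is Lipschitz. Restoring the error terms, we therefore have, whenever $|\hat a_{k+n}|\le|\hat b_{k+n}|$,

$$a_k=\kappa a_{k+n}+O(|\hat b_k|),\tag{4.7}$$

uniformly in $a_{k+n}\in\mathbb R$.

*Step 3: joining the blocks.* Fix an integer $\bar m\ge1$. Our unknowns are

* $\eta_k$ for $1\le k<k_{\bar m}$, in the intervals (4.5);
* $\beta_1,\dots,\beta_{\bar m}\in[-B,B]$;
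* $\omega_0,\dots,\omega_{\bar m-1}\in[-\varepsilon,\varepsilon]$.

Set $\beta_0=\omega_{\bar m}=0$. Step 1 determines the second coordinate. At $k=k_m$ put

$$\hat a_k=\omega_m\hat b_k,\qquad a_k=(\omega_m+\beta_m)\hat b_k.$$

Step 2, started at $k_{m+1}$, fills in the block and produces a second value $a'_{k_m}$ at time $k_m$. We obtain a solution of (4.3) and (4.4) if the following functions vanish for $0\le m<\bar m$, $k=k_m$ and $k<j<k+n$:

$$\frac{a'_k}{\hat b_k}-\omega_m-\beta_m,\qquad\eta_j-\varepsilon^2\Big(1-\frac{a_{j+1}}{\hat a_j}\Big),$$

$$\omega_m-\frac{\varepsilon^2a_{k+1}}{(\varepsilon^2-\eta_k)\hat b_k},\qquad\eta_k-\rho+(1-\rho)\omega_m^2-\omega_m\frac{a_{k+1}}{\hat b_k}.$$

Pair them with $\beta_{m+1}$, $\eta_j$, $\omega_m$ and $\eta_k$, respectively.

By (4.7), the first function is $\kappa\beta_{m+1}\hat b_{k+n}/\hat b_k-\beta_m+O(1)$, with an error bound independent of $B$ and of $\varepsilon\le1$. By (4.6), it has opposite signs at $\beta_{m+1}=\pm B$ once $(\Gamma-1)B$ is large. Fix such a $B$.

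All $a_j$ in the block, and both roots of (4.4), are now $O(|\hat b_k|)$. The product of the roots has modulus at least $c\hat b_k^2$, so $|\hat a_j|\ge c|\hat b_k|$. The other three functions are therefore

$$\eta_j+O(\varepsilon^2),\qquad\omega_m+O(\varepsilon^2),\qquad\eta_k-\rho+O(\varepsilon).$$

All bounds are independent of $m$ and $\bar m$. Hence Lemma 2.2 gives a common zero for every $\bar m$, once $\varepsilon$ is small.

Since $\beta_0=0$, we have $a_1=\hat a_1$. So the solution is an orbit of Algorithm 1 from $x^0=x^1=(\varepsilon\omega_0,1)$. By (4.6), it satisfies $|\hat b_k|\ge c\Gamma^{k/n}$ for $k\le k_{\bar m}$. Let $\bar m\to\infty$ and take a cluster point of the starting points. Each step is continuous where $w^k\ne0$, so by induction the limit orbit satisfies this bound for all $k$. ∎

**Remark 4.7** We do not know whether every $\theta<1$ is admissible when $1\le\rho\le\rho_0$. Theorem 4.6 does not cover $2/3<\rho<4/5$. Our convergence proofs use the spectral decomposition, and they do not extend to a general mapping $U$ in (1.2).

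## 5. An application

The application in [8] is the elastic net. Its quadratic end, ridge regression, falls under our results in penalized form, even for inconsistent data. Given a bounded linear $B:H_1\to H_2$, any $y\in H_2$ and $\gamma>0$, consider

$$\min_{x\in H_1}\ \tfrac12\|Bx-y\|^2+\tfrac\gamma2\|x\|^2.\tag{5.1}$$

Define $A(x,r)=Bx+\sqrt\gamma\,r$ on $H_1\times H_2$. This mapping is surjective. On the solution set of $A(x,r)=y$, the objective in (5.1) equals $\frac\gamma2\|(x,r)\|^2$. So the solution of (5.1) is the first component of $P_S0$.

Run Algorithm 1 for this $A$, starting from $0$, with $\rho=13/10$. By Theorem 4.2(ii), the first components converge R-linearly to the solution of (5.1) for every nondecreasing sequence $\{\theta_k\}\subset[0,1]$. No estimate of $\|B\|$, line search or safeguard on the inertia is needed.
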